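\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Minimax detection of two-valued signals]{On asymptotically minimax detection of two-valued signals\\ and of signals separated from zero in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov found the sharp minimax error of detection, in Gaussian white noise, of a signal that lies in a ball of $B^r_{2\infty}$ and is separated from zero in $L_2$. We ask whether this error can be improved if the separation is in $L_p$, $1\le p<2$. For the ball defined by the trigonometric system and $r\le1/2$ it cannot: the same lower bound holds even for signals taking only two opposite values. For $r>1/2$ it can, and the gain has exact order $(r-1/2)^4\ln^4(r-1/2)$ as $r\downarrow1/2$. For the Walsh system there is no gain for any $r$, and for the Haar system there is a gain for every $r$.
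\end{abstract}

\subjclass[2010]{62G10, 62G20, 60G10}
\keywords{signal detection, asymptotic minimaxity, Besov ball, two-valued stationary process}

\maketitle

\section{\bf Introduction. Main Results.}

Suppose that an unknown signal $\theta\in L_2(0,1)$ is observed in the model
\begin{equation}\label{model}
dY_\epsilon(t)=\theta(t)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),
\end{equation}
where $w$ is a Wiener process and $\epsilon\to0$. The hypothesis $H_0:\theta=0$ is to be tested. It is known in advance that the signal lies in the ball
$$
B^r_{2\infty}(P_0)=\Big\{\theta=\sum_{j=1}^\infty\theta_j\phi_j:\ \sum_{j=i}^\infty\theta_j^2\le P_0\,i^{-2r},\ i=1,2,\dots\Big\},\qquad r>0,\ P_0>0,
$$
where $\{\phi_j\}$ is an orthonormal basis. The main case is the trigonometric system $\phi_1=1$, $\phi_{2l}=\sqrt2\cos2\pi lt$, $\phi_{2l+1}=\sqrt2\sin2\pi lt$, for which this is a ball of the periodic Besov space (see \cite{riv}).

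Write $\|\cdot\|_p$ for the norm of $L_p(0,1)$. For $1\le p\le2$ consider the sets of alternatives
$$
Q_{\epsilon,p}=\{\theta\in B^r_{2\infty}(P_0):\ \|\theta\|_p^2\ge\rho_\epsilon\},\qquad
Q^\pm_\epsilon=\{\theta\in B^r_{2\infty}(P_0):\ \theta^2(t)=\rho_\epsilon\ \text{a.e.}\}.
$$
Thus $Q^\pm_\epsilon\subset Q_{\epsilon,1}\subset Q_{\epsilon,p}\subset Q_{\epsilon,2}$. Throughout the paper the separation has the critical order
\begin{equation}\label{crit}
\rho_\epsilon\asymp\epsilon^{8r/(4r+1)}.
\end{equation}
Fix a level $\alpha\in(0,1)$ and define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. If $\alpha(K)$ and $\beta_\theta(K)$ are the two error probabilities of a test $K$, the minimax type II error on a set $Q$ is
$$
\beta_\epsilon(Q)=\inf_{K:\,\alpha(K)\le\alpha}\ \sup_{\theta\in Q}\beta_\theta(K).
$$
Tests of level $\alpha$ that attain this value up to $o(1)$ are called asymptotically minimax.

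The case $p=2$ was solved by Ermakov \cite{er17}. We take the constants as in \cite[Theorem 8.1]{er17b}, where misprints of \cite{er17} are corrected. Put
$$
k=\Big(\frac{(2r+1)P_0}{\rho_\epsilon}\Big)^{1/(2r)},\qquad \kappa^2=2rP_0k^{-2r-1},\qquad
\kappa_j^2=\kappa^2\min\{1,(k/j)^{2r+1}\},
$$
and $A_\epsilon=\epsilon^{-4}\sum_j\kappa_j^4$. By (\ref{crit}), $A_\epsilon\asymp1$. Let $y_j=\int\phi_j\,dY_\epsilon$, and let $L_\epsilon$ be the test of size $\alpha$ that rejects $H_0$ for large values of $\sum_j\kappa_j^2y_j^2$. Ermakov's theorem states that, for every basis, the tests $L_\epsilon$ are asymptotically minimax on $Q_{\epsilon,2}$ and
\begin{equation}\label{erm}
\beta_\epsilon(Q_{\epsilon,2})=\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)+o(1).
\end{equation}

We study how far (\ref{erm}) can be improved on the smaller sets $Q_{\epsilon,p}$ and $Q_\epsilon^\pm$. The order (\ref{crit}) is known to be the same for all $1\le p\le2$ (Ingster \cite{ing}), so the question concerns the constant. Sharp constants are known when the removed ball is defined by coefficients \cite{er90,sus,is98,is} or by the uniform norm \cite{lt}. We know of no published sharp constant for an integral norm with $p<2$. The lower bound of \cite{er17} does not give one, since it uses a Gaussian prior, and $(\E|\xi|)^2=\frac2\pi\E\xi^2$ for a centered Gaussian variable $\xi$.

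Define the gain $G_\epsilon(Q)$ on a set $Q$ by the equation
$$
\beta_\epsilon(Q)=\Phi\big(x_\alpha-(1+G_\epsilon(Q))(A_\epsilon/2)^{1/2}\big).
$$
Let $\underline G_p$ and $\overline G_p$ be the lower and upper limits of $G_\epsilon(Q_{\epsilon,p})$ as $\epsilon\to0$.

\begin{thm}\label{t1}
Let $\{\phi_j\}$ be the trigonometric system, let $0<r\le1/2$ and let (\ref{crit}) hold. Then
\begin{equation}\label{main}
\beta_\epsilon(Q_\epsilon^\pm)=\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)+o(1).
\end{equation}
The same asymptotics holds for $Q_{\epsilon,p}$, $1\le p\le2$, and the tests $L_\epsilon$ are asymptotically minimax on all these sets.
\end{thm}

The restriction $r\le1/2$ is necessary.

\begin{thm}\label{t2}
Let $\{\phi_j\}$ be the trigonometric system, let $r>1/2$, $1\le p<2$ and let (\ref{crit}) hold. Then
\begin{equation}\label{gain1}
0<\underline G_p\le\overline G_p\le(\pi^2/8)^{1+1/(4r)}-1.
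\end{equation}
Moreover, there are absolute constants $c,C>0$ and a number $\delta_p>0$ depending only on $p$ such that, if $\delta=r-1/2<\delta_p$, then
\begin{equation}\label{gain2}
c\Big(\delta\ln\frac1\delta\Big)^4\le\underline G_p\le\overline G_p\le C\Big(\delta\ln\frac1\delta\Big)^4 .
\end{equation}
\end{thm}

The upper bound in (\ref{gain1}) is the gain obtained in (\ref{erm}) by multiplying the radius $\rho_\epsilon^{1/2}$ by $\pi/\sqrt8=1.11\ldots$ We do not find the exact value of the gain for $r>1/2$.

Although (\ref{erm}) does not depend on the basis, the possibility of improving it does.

\begin{thm}\label{t3}
Let $r>0$ and let (\ref{crit}) hold.

{\rm(i)} For the Walsh system in Paley's order, all conclusions of Theorem \ref{t1} hold.

{\rm(ii)} For the Haar system in its usual order (by levels, and from left to right within a level), $\underline G_p>0$ for all $1\le p<2$.
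\end{thm}

\noindent{\sl Example.} Take the trigonometric system, $r\le1/2$ and $\rho_\epsilon=\varrho\,\epsilon^{8r/(4r+1)}$. The minimax type II error under the separation $\int_0^1|\theta(t)|\,dt\ge\rho_\epsilon^{1/2}$ tends to $\Phi(x_\alpha-(A/2)^{1/2})$, where
$$
A=\frac{8r^2}{(2r+1)(4r+1)}\,\big((2r+1)P_0\big)^{-1/(2r)}\varrho^{\,2+1/(2r)}.
$$
For $r=1/2$ this is $A=\varrho^3/(6P_0)$.

\smallskip
The main step of the proof is the construction of a two-valued stationary process with the spectral density $\min(1,u^{-2r-1})$ of Ermakov's Gaussian prior. The problem of describing the covariances of two-valued processes goes back to McMillan \cite{mcm}; see \cite{mas,lr} and the references there. We use two classical facts from this area. Variograms of two-valued processes are subadditive, and convex covariances are realizable because they are mixtures of triangular ones \cite{pol}. The covariance we need changes sign, so the second fact alone does not suffice. We split off a mixture of randomly jittered square waves in such a way that the remainder is convex. The priors are then assembled from pieces on disjoint intervals with independent signs, a device taken from \cite{ing}. The upper bound in Theorem \ref{t1} is that of \cite{er17}.

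The letters $c,C$ stand for positive constants whose values may change from line to line.

\section{\bf Proof of Theorems \ref{t1}--\ref{t3}}

For $u>0$ put
$$
v_r(u)=\min(1,u^{-2r-1}),\qquad V(u)=\frac{u^{-2r}}{2r},\qquad m=\int_0^\infty v_r(u)\,du=\frac{2r+1}{2r},
$$
and let $v_r(0)=1$. The norm of $L_2(0,\infty)$ is written $\|\cdot\|$. We have $\kappa_j^2=\kappa^2v_r(j/k)$, $k\to\infty$, $\kappa^2\asymp\epsilon^2k^{-1/2}$ and
\begin{equation}\label{scal}
\rho_\epsilon=mk\kappa^2,\qquad P_0i^{-2r}=k\kappa^2V(i/k),\qquad A_\epsilon=\epsilon^{-4}k\kappa^4\|v_r\|^2(1+o(1)).
\end{equation}
For a finite measure $F$ on $[0,\infty)$ put $\bar F(u)=F([u,\infty))$, and for a density $v$ put $\bar v(u)=\int_u^\infty v$. Note that $\bar v_r\le V$, with equality on $[1,\infty)$. Integration by parts gives
\begin{equation}\label{parts}
\Gamma(F):=\int v_r\,dF-\|v_r\|^2=\big(\bar F(0)-m\big)+\int_1^\infty|v_r'(u)|\,\big(V(u)-\bar F(u)\big)\,du .
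\end{equation}

The first two lemmas are of a standard type.

\begin{lemma}\label{lpow}
Let $\kappa_j^2/2\le b_j\le2\kappa_j^2$. The test $K$ of size $\alpha$ that rejects for large values of $\sum b_jy_j^2$ satisfies, uniformly in $\theta\in L_2(0,1)$,
$$
\beta_\theta(K)=\Phi\Big(x_\alpha-\epsilon^{-2}\Big(2\sum b_j^2\Big)^{-1/2}\sum b_j\theta_j^2\Big)+o(1).
$$
\end{lemma}

Let $\theta\in Q_{\epsilon,2}$ and put $e_\theta=\|\theta\|_2^2/(k\kappa^2)-m\ge0$. The measure $F$ with masses $\theta_j^2/(k\kappa^2)$ at the points $j/k$ satisfies $\bar F\le V$. Hence, by (\ref{parts}),
\begin{equation}\label{up}
(k\kappa^4)^{-1}\sum\kappa_j^2\theta_j^2\ge\|v_r\|^2+e_\theta .
\end{equation}
By Lemma \ref{lpow}, the error of $L_\epsilon$ on $Q_{\epsilon,2}$ is at most the right-hand side of (\ref{erm}). So for Theorems \ref{t1} and \ref{t3}(i) it suffices to show that $\limsup G_\epsilon(Q_\epsilon^\pm)\le0$.

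If $p<2$ and $t_p=2/p-1$, then $\|\theta\|_p^2\le\|\theta\|_1^{2t_p}\|\theta\|_2^{2(1-t_p)}\le t_p\|\theta\|_1^2+(1-t_p)\|\theta\|_2^2$. Therefore
\begin{equation}\label{flat}
\big\|\,|\theta|-\|\theta\|_1\big\|_2^2=\|\theta\|_2^2-\|\theta\|_1^2\le k\kappa^2e_\theta/t_p,\qquad\theta\in Q_{\epsilon,p}.
\end{equation}

\begin{lemma}\label{llan}
Let $n=n_\epsilon\to\infty$. For each $\epsilon$ let $g_0,\dots,g_{n-1}$ be i.i.d.\ random functions that vanish outside $[0,1/n)$ and satisfy $\|g_i\|_2^2\le C\epsilon^2n^{-1/2}$. Let $\zeta_i$ be independent symmetric signs, independent of these functions, and put $\eta(t)=\sum_i\zeta_ig_i(t-i/n)$. If $\PP(\eta\in Q_\epsilon)\to1$ for some sets $Q_\epsilon$, then
$$
\beta_\epsilon(Q_\epsilon)\ge\Phi(x_\alpha-\sigma_\epsilon)+o(1),\qquad\text{where}\quad
\sigma_\epsilon^2=\tfrac12\,n\epsilon^{-4}\,\E\langle g_0,g_1\rangle^2 .
$$
\end{lemma}

By a \emph{process} we mean a measurable stationary process $X(x)$, $x\in\mathbb R$, bounded by a nonrandom constant. It has spectral density $v$ if
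$$
R(h):=\E X(0)X(h)=\int_0^\infty\cos(uh)\,v(u)\,du .
$$
In this case $aX(bx)$, $b>0$, has spectral density $a^2b^{-1}v(u/b)$. We call a process \emph{binary} if $X^2$ is a nonrandom constant (necessarily $\int v$) and its paths have finitely many jumps on bounded intervals.

\begin{lemma}\label{lbin}
Let a function $z\ge0$ vanish on $[0,1]$ and satisfy $\int u^2z(u)\,du\le10^{-3}$. Then there is a binary process with spectral density $\min(1,u^{-2})+z(u)$.
\end{lemma}

\begin{lemma}\label{ltr}
Let $\{\phi_j\}$ be the trigonometric system. Let $X$ be a process with spectral density $v$ such that $\|v\|<\infty$ and $\bar v\le V$ on $(0,\infty)$.

{\rm(i)} If $X$ is binary, $X^2=m$, and $\sup_uu^2v(u)=\lim_{u\to\infty}u^2v(u)<\infty$, then
$$1+\limsup_{\epsilon\to0} G_\epsilon(Q_\epsilon^\pm)\le\|v\|/\|v_r\|.$$

{\rm(ii)} If $(\E|X(0)|)^2\ge m/a$ for some $a>0$, then $1+\overline G_1\le a^{1+1/(4r)}\|v\|/\|v_r\|$.
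\end{lemma}

\noindent{\sl Proof of Theorem \ref{t1}.} Direct integration shows that, for $r\le1/2$,
$$
v_r(u)=\frac{1+2r}2\,v_{1/2}(u)+\frac{1-4r^2}2\int_1^\infty v_{1/2}(u/s)\,s^{-2-2r}\,ds .
$$
Since $\int v_{1/2}=2$, there is a random variable $\omega\ge1$ with $v_r(u)=\frac m2\E\,\omega^{-1}v_{1/2}(u/\omega)$. Let $X_0$ be the process of Lemma \ref{lbin} with $z=0$, independent of $\omega$. For $s>1$ put $\omega_s=\min(\omega,s)$ and $X(x)=(m/2)^{1/2}X_0(\omega_sx)$. This is a binary process with $X^2=m$ and spectral density
$$v(u)=\tfrac m2\,\E\,\omega_s^{-1}v_{1/2}(u/\omega_s).$$
As $\omega_s\le\omega$, we have $\bar v\le\bar v_r\le V$. Further, $u^2v(u)\le\frac m2\E\omega_s$, with equality for $u\ge s$. Finally, $\|v-v_r\|\le C\PP(\omega>s)$. We apply Lemma \ref{ltr}(i) and let $s\to\infty$. \qed

\smallskip
The spectral measure of a function $f$ with period $N$ is the measure $F$ on $[0,\infty)$ such that
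$$\frac1N\int_0^Nf(x)f(x+h)\,dx=\int\cos(uh)\,F(du).$$
Extend a signal $\theta$ periodically, put $f_\theta(x)=(k\kappa^2)^{-1/2}\theta(x/(\pi k))$, and let $F_\theta$ be the spectral measure of $f_\theta$. In terms of the trigonometric coefficients, $F_\theta$ is the sum of the masses $\theta_j^2/(k\kappa^2)$ placed at the points $2\lfloor j/2\rfloor/k$. By (\ref{scal}), $\bar F_\theta\le V$ for $\theta\in B^r_{2\infty}(P_0)$.

For $r=1/2+\delta$ with small $\delta>0$ put $\lambda=\delta\ln(1/\delta)$.

\begin{lemma}\label{lgain}
Let $\{\phi_j\}$ be the trigonometric system, $r>1/2$ and $1\le p<2$. There is $c(r,p)>0$ such that $\Gamma(F_\theta)\ge c(r,p)$ for all $\epsilon$ and all $\theta\in Q_{\epsilon,p}$. If $\delta$ is smaller than a positive number depending only on $p$, one can take $c(r,p)=\lambda^4/4000$.
\end{lemma}

\begin{lemma}\label{lnear}
For all sufficiently small $\delta>0$ there is a process $X$ with spectral density $v$ such that
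$$
\bar v\le V,\qquad\|v\|^2\le\|v_r\|^2+C\lambda^4,\qquad(\E|X(0)|)^2\ge m(1-C\lambda^4),
$$
where $C$ is an absolute constant.
\end{lemma}

\noindent{\sl Proof of Theorem \ref{t2}.} We have $v_r(j/k)=v_r(2\lfloor j/2\rfloor/k)(1+O(1/k))$ uniformly in $j$. Hence
$$\sum\kappa_j^2\theta_j^2=k\kappa^4\big(\|v_r\|^2+\Gamma(F_\theta)\big)(1+o(1))$$
uniformly in $\theta$. Lemma \ref{lpow}, applied to $L_\epsilon$, and Lemma \ref{lgain} give $\underline G_p\ge c(r,p)/\|v_r\|^2$. Since $1\le\|v_r\|^2\le2$, both lower bounds follow.

For the upper bounds we use $\overline G_p\le\overline G_1$ and Lemma \ref{ltr}(ii). Lemma \ref{lnear} then gives (\ref{gain2}). To get (\ref{gain1}), take $X(x)=(2m)^{1/2}\cos(\omega x+\vartheta)$, where $\omega$ has density $v_r/m$ and $\vartheta$ is independent of $\omega$ and uniform on $[0,2\pi]$. This process has spectral density $v_r$, and $(\E|X(0)|)^2=8m/\pi^2$. \qed

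\smallskip
\noindent{\sl Proof of Theorem \ref{t3}.} (i) Here $\phi_j=W_{j-1}$, where $W_j$ are the $1$-periodic Walsh--Paley functions. If $n$ is a power of two, then $W_{ln+i}(t)=W_i(t)W_l(nt)$ for $0\le i<n$, and $W_0,\dots,W_{n-1}$ span the indicators of the dyadic intervals of length $1/n$. So the restriction of $W_l(nt)$ to such an interval is a combination of the $\phi_j$ with $j\le(l+1)n$.

Fix $s,\tau>1$. Let $\omega$ be a random variable such that the density of $\tau\omega$ is proportional to $v_r\mathbf 1_{[0,s]}$, and let $v/m$ be the density of $\omega$. Then $v$ is bounded and $\bar v\le\tau^{-2r}V$. Fix a large $\ell$, and let $n$ be the power of two in $(k/\ell,2k/\ell]$. With independent copies $\omega_i$ of $\omega$, put $l_i=\lfloor k\omega_i/n\rfloor$ and $g_i(t)=\rho_\epsilon^{1/2}W_{l_i}(nt)$ on $[0,1/n)$.

The signal $\eta$ of Lemma \ref{llan} satisfies $\eta^2=\rho_\epsilon$. Only the intervals with $k\omega_i+n\ge uk$ contribute to its coefficients $\eta_j$ with $j\ge uk$. By the Glivenko--Cantelli theorem, uniformly in $u>0$,
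$$
\frac1{k\kappa^2}\sum_{j\ge uk}\eta_j^2\le\frac mn\,\#\{i:\omega_i\ge u-2/\ell\}\le\tau^{-2r}V(u)+\frac{2\sup v}\ell+o_P(1).
$$
The left-hand side vanishes for $u>s+2$. Hence, for large $\ell$, $\PP(\eta\in Q_\epsilon^\pm)\to1$. By the Cauchy--Schwarz inequality, $\PP(l_0=l_1)\le(n/k)\|v\|^2/m^2$, so
$$
\sigma_\epsilon^2=\tfrac12\epsilon^{-4}\rho_\epsilon^2n^{-1}\PP(l_0=l_1)\le\tfrac12\epsilon^{-4}k\kappa^4\|v\|^2 .
$$
Since $\|v\|\to\|v_r\|$ as $s\to\infty$ and $\tau\to1$, Lemma \ref{llan} and (\ref{scal}) complete the proof.

(ii) In the basis used to build the test, replace $\phi_1,\phi_2$ by $(\phi_1\pm\phi_2)/\sqrt2$. For $k\ge2$ this changes neither (\ref{up}) nor the coefficients with $j\ge3$. Each $\phi_j$ is now supported in one half of $(0,1)$. Put $s_j=1$ for the left half and $s_j=-1$ for the right half. For $\theta\in Q_{\epsilon,p}$, (\ref{flat}) gives
$$
\Big|\sum s_j\theta_j^2\Big|=\Big|\int_0^{1/2}\theta^2-\int_{1/2}^1\theta^2\Big|\le\int_0^1\big|\theta^2-\|\theta\|_1^2\big|\le Ck\kappa^2\big(e_\theta+e_\theta^{1/2}\big).
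$$
On the other hand, $\sum s_j\kappa_j^2\ge c_1k\kappa^2$ with $c_1=c_1(r)>0$. Indeed, $\kappa_j^2$ does not increase, so each level contributes a nonnegative amount, and the level $2^l<j\le2^{l+1}$ with $k\le2^l<2k$ contributes at least $c_1k\kappa^2$.

Fix $U>1$ with $V(U)\le c_1/4$. For small $\gamma>0$ put $b_j=\kappa_j^2-\gamma\kappa^2s_j\mathbf 1\{j\le Uk\}$. By (\ref{up}), for all $\theta\in Q_{\epsilon,p}$,
\begin{align*}
(k\kappa^4)^{-1}\sum b_j\theta_j^2&\ge\|v_r\|^2+e_\theta-C\gamma(e_\theta+e_\theta^{1/2})-\gamma V(U)\ge\|v_r\|^2-\tfrac14c_1\gamma-C\gamma^2,\\
(k\kappa^4)^{-1}\sum b_j^2&\le\|v_r\|^2-\tfrac32c_1\gamma+U\gamma^2+o(1).
\end{align*}
Lemma \ref{lpow} gives $\underline G_p\ge c_1\gamma/(2\|v_r\|^2)-C\gamma^2$, which is positive for small $\gamma$. \qed

\section{\bf Proof of Lemmas}

\noindent{\sl Proof of Lemma \ref{lpow}.} Write $y_j=\theta_j+\epsilon\xi_j$ with independent standard Gaussian $\xi_j$. Put $B^2=2\sum b_j^2$ and $a=\epsilon^{-2}B^{-1}\sum b_j\theta_j^2$. Then
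$$
\epsilon^{-2}B^{-1}\sum b_j(y_j^2-\epsilon^2)=B^{-1}\sum b_j(\xi_j^2-1)+a+2\epsilon^{-1}B^{-1}\sum b_j\theta_j\xi_j .
$$
Since $\max b_j/B\to0$, the first term on the right is asymptotically standard Gaussian. In particular, the critical value tends to $x_\alpha$. The variance of the last term is at most $4a\max b_j/B=o(a)$. This proves the claim along any sequence of signals with bounded $a$. If $a\to\infty$, both sides of the claimed equality tend to zero. \qed

\smallskip
\noindent{\sl Proof of Lemma \ref{llan}.} The numbers $\sigma_\epsilon$ are bounded, so we may assume that $\sigma_\epsilon\to\sigma$. Under $H_0$ the Bayes likelihood ratio is a product $\Lambda=\prod\Lambda_i$ of $n$ i.i.d.\ factors. The factor $\Lambda_0$ is the average over $g_0$ of
$$
\cosh\Big(\epsilon^{-1}\int g_0\,dw\Big)\exp\Big\{-\frac{\|g_0\|_2^2}{2\epsilon^2}\Big\}.
$$
Hence $\E_0\Lambda_i=1$ and
$$\E_0\Lambda_i^2=\E\cosh(\epsilon^{-2}\langle g_0,g_1\rangle)=1+\sigma_\epsilon^2/n+O(n^{-2}).$$
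For standard Gaussian $\xi$ and $0\le s\le1$ we have $\E(\cosh(s\xi)e^{-s^2/2}-1)^4\le Cs^8$. By Jensen's inequality, $\E_0(\Lambda_i-1)^4=O(n^{-2})$. It follows that $\sum(\Lambda_i-1)\Rightarrow N(0,\sigma^2)$, while $\sum(\Lambda_i-1)^2\to\sigma^2$ and $\max|\Lambda_i-1|\to0$ in probability. Therefore $\ln\Lambda\Rightarrow N(-\sigma^2/2,\sigma^2)$.

Put $b=\exp\{\sigma x_\alpha-\sigma^2/2\}$. For every test $K$ of level $\alpha$,
$$
\E\beta_\eta(K)=\E_0\Lambda(1-K)\ge\E_0\min(\Lambda,b)-b\alpha\to\Phi(x_\alpha-\sigma).
$$
It remains to note that $\sup_{Q_\epsilon}\beta_\theta(K)\ge\E\beta_\eta(K)-\PP(\eta\notin Q_\epsilon)$. \qed

\smallskip
\noindent{\sl Proof of Lemma \ref{lbin}.} We mix processes of two kinds, both with values $\pm1$. Covariances are written for $h\ge0$.

A process of the first kind has independent symmetric signs on the cells of a uniformly shifted lattice with step $y$. Its covariance is $(1-h/y)_+$.

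For the second kind let $U_i$, $i\in\mathbb Z$, be independent and uniform on $[-1,1]$, and put
$$Z(x)=\sign(\cos x-U_i),\qquad i\pi\le x<(i+1)\pi.$$
Then $\E Z(x)Z(x')$ equals $1-|\cos x-\cos x'|$ if $x,x'$ lie in the same cell, and $\cos x\cos x'$ otherwise. For $0\le x\le x'<\pi$ the difference of these expressions is $(1-\cos x)(1+\cos x')$. After a shift uniform on $[0,2\pi]$ we thus get a stationary process with covariance $\frac12(\cos h+\Psi(h))$, where $\Psi(h)=0$ for $h\ge\pi$ and
$$
\Psi(h)=\frac2\pi\int_0^{\pi-h}(1-\cos x)(1+\cos(x+h))\,dx=\frac{(\pi-h)(2-\cos h)-3\sin h}\pi
$$
for $h\le\pi$. We have $\Psi\in C^2[0,\infty)$, and on $[0,\pi]$
$$
\psi(h):=\Psi''(h)=\frac{\sin h+(\pi-h)\cos h}\pi,\qquad\psi'(h)=-\frac{(\pi-h)\sin h}\pi .
$$
So $\psi$ decreases from $\psi(0)=1$ to $\psi(\pi)=0$. By direct calculation,
\begin{equation}\label{psi}
\psi(\pi/4)<0.756,\qquad\int_0^\pi h\psi(h)\,dh=1,\qquad\int_0^\pi h^3\psi(h)\,dh=2\pi^2-18<1.74 .
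\end{equation}

Next we split the spectral density. Put
$$
M(u)=(1+\sqrt2u)e^{-\sqrt2u}=\frac2\pi\int_0^\infty\cos(uy)N(y)\,dy,\qquad N(y)=\frac{4\sqrt2}{(2+y^2)^2},
$$
and $\mu(u)=M(u)-(1-u^2)_+$. Then
$$
\min(1,u^{-2})+z(u)=\frac{1-M(u)}{u^2}+\nu(u),\qquad\nu(u)=\frac{\mu(u)}{u^2}+z(u).
$$
We have $\mu(0)=0$. On $[0,1]$ the derivative $\mu'(u)=2u(1-e^{-\sqrt2u})$ increases and lies between $0$ and $3u^2$. On $[1,\infty)$ the function $\mu$ is positive and decreases. Moreover,
\begin{equation}\label{mu1}
\mu(1)=\int_1^\infty\mu=(1+\sqrt2)e^{-\sqrt2}<0.587,\qquad\int_0^1\mu=\sqrt2-\frac23-\mu(1)<0.161 .
\end{equation}
Consequently,
\begin{equation}\label{mu2}
0\le\mu(u)\le\min(0.587\,u,\ u^3),\qquad u\ge0 .
\end{equation}
In particular, $\nu\ge0$ and $\int(1+u^2)\nu(u)\,du<\infty$.

Since $\int_0^\infty u^{-2}(1-\cos uy)\cos(uh)\,du=\frac\pi2(y-h)_+$, the required covariance equals
\begin{equation}\label{dec}
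R(h)=\Pi(h)+\int_0^\infty\big(\cos uh+\Psi(uh)\big)\nu(u)\,du,
\end{equation}
where
$$
\Pi(h)=\int_0^\infty(y-h)_+N(y)\,dy-\int_0^\infty\Psi(uh)\nu(u)\,du .
$$
We show that $\Pi$ is convex. We have
\begin{equation}\label{second}
\Pi''(h)=N(h)-I(h)-\int_1^\infty u^2z(u)\psi(uh)\,du,\qquad I(h)=\int_0^\infty\mu(u)\psi(uh)\,du .
\end{equation}
The monotonicity of $\psi$ and (\ref{psi})--(\ref{mu2}) give the following upper bounds.
$$
\begin{array}{c|c|c}
\text{range of }h&I(h)&(2+h^2)^2I(h)\\ \hline
0\le h\le\pi/4&0.161+0.587&5.13\\
\pi/4\le h\le1&0.161+0.756\cdot0.587&5.45\\
1\le h\le2&0.587\,h^{-2}&5.29\\
h\ge2&1.74\,h^{-4}&3.92
\end{array}
$$
As $4\sqrt2>5.65$, we get $N(h)-I(h)\ge0.2(2+h^2)^{-2}$ for all $h$. For $h\le\pi$ this exceeds $10^{-3}$. The term with $z$ in (\ref{second}) is at most $10^{-3}$ and vanishes for $h\ge\pi$. Hence $\Pi''\ge0$.

Since $\Pi(h)\to0$ as $h\to\infty$, it follows that $\Pi(h)=\int_0^\infty(1-h/y)_+\,y\Pi''(y)\,dy$. Thus (\ref{dec}) is a mixture of covariances of the first kind, with weights $y\Pi''(y)\,dy$, and of the second kind with time multiplied by $u$, with weights $2\nu(u)\,du$. The total weight is $R(0)$. Choose one of these processes at random according to the normalized weights and multiply it by $R(0)^{1/2}$. The result is the required binary process. \qed

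\smallskip
\noindent{\sl Proof of Lemma \ref{ltr}.} We first make the assumptions strict. Replacing $X(x)$ by $X(x/\tau)$, $\tau>1$, multiplies $\|v\|$ by $\tau^{1/2}$ and gives $\bar v\le\tau^{-2r}V$. As $\tau$ can be taken arbitrarily close to $1$, we may assume that
\begin{equation}\label{strict}
\bar v\le(1-3\gamma)V\qquad\text{for some }\gamma>0 .
\end{equation}
In case (ii) we next replace $X(x)$ by $a_1^{1/2}X(a_1^{-1/(2r)}x)$ with any $a_1>a$. This preserves (\ref{strict}), multiplies $\|v\|$ by $a_1^{1+1/(4r)}$ and gives $(\E|X(0)|)^2>m$. Convolution with a sufficiently concentrated smooth, compactly supported probability density preserves the last inequality and does not increase $v$. So in case (ii) we may assume that $(\E|X(0)|)^2>m$ and that each derivative of $X$ is bounded by a nonrandom constant. In both cases the bound to be proved is now $\|v\|/\|v_r\|$.

\emph{The prior.} Fix a large $\ell$. In case (i) let $\chi$ be the indicator of $[0,\ell)$. In case (ii) let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,\ell)$, equal to $1$ on $[1,\ell-1]$ and with each derivative bounded uniformly in $\ell$. Put $n=\lfloor\pi k/\ell\rfloor$. With independent copies $X_i$ of $X$ and independent signs $\zeta_i$, define a function $f_n$ of period $n\ell$ by
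$$
f_n(i\ell+x)=\zeta_i\chi(x)X_i(x),\qquad0\le x<\ell,\quad0\le i<n .
$$
The signal $\eta(t)=(k\kappa^2)^{1/2}f_n(n\ell t)$ has the form required in Lemma \ref{llan}. By Plancherel's theorem $\int_{\mathbb R}R^2=\pi\|v\|^2$, and therefore
$$
\sigma_\epsilon^2=\frac{k^2\kappa^4}{2\epsilon^4n\ell^2}\iint\chi^2(x)\chi^2(x')R^2(x-x')\,dx\,dx'
\le\frac{\pi k^2\kappa^4\|v\|^2}{2\epsilon^4n\ell}=\frac{A_\epsilon}2\,\frac{\|v\|^2}{\|v_r\|^2}+o(1).
$$
In case (i), $\eta^2=\rho_\epsilon$. In case (ii), for large $\ell$, the law of large numbers gives $\PP(\|\eta\|_1^2\ge\rho_\epsilon)\to1$. It remains to show that $\PP(\eta\in B^r_{2\infty}(P_0))\to1$ for large $\ell$.

Let $F_n$ be the spectral measure of $f_n$. Its total mass is bounded by a constant independent of $n$ and $\ell$. It suffices to prove that, with probability tending to one,
\begin{equation}\label{goal}
\bar F_n(u)\le(1-\gamma)V(u)\qquad\text{for all }u>0 .
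\end{equation}
Indeed, $n\ell\le\pi k$ implies $(k\kappa^2)^{-1}\sum_{j\ge i}\eta_j^2\le\bar F_\eta((i-1)/k)\le\bar F_n((i-1)/k)$. For $i\le ck$, with a small $c$, the right-hand side is at most $V(i/k)$ because the total mass is bounded. For $i>ck$ and large $k$ the same follows from (\ref{goal}).

\emph{Bounded frequencies.} For $h\ge0$ put
$$d(h)=\int(1-\cos uh)\,v(u)\,du,\qquad d_n(h)=\int(1-\cos uh)\,F_n(du).$$
Take $y_0<1$ with $(1-3\gamma)y_0^{-2r}\le1-2\gamma$. Let $\varphi$ be a smooth function with values in $[0,1]$ that equals $0$ on $[0,y_0]$ and $1$ on $[1,\infty)$. Then $\varphi(y)=\int_0^\infty(1-\cos yh)q(h)\,dh$ with a rapidly decreasing function $q$. We have $\bar F_n(u)\le\int\varphi(y/u)F_n(dy)$ and $\int\varphi(y/u)v(y)\,dy\le\bar v(y_0u)$. So, by (\ref{strict}),
\begin{equation}\label{err}
\bar F_n(u)\le(1-2\gamma)V(u)+\mathcal E_n(u),\qquad\mathcal E_n(u)=\int_0^\infty|d_n(h/u)-d(h/u)|\,|q(h)|\,dh .
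\end{equation}
For fixed $h$ and $\ell$, the quantity $\int\cos(uh)F_n(du)$ is an average of $n$ bounded terms, each depending on a bounded number of consecutive pairs $(\zeta_i,X_i)$. As $n\to\infty$, it converges in mean to $R(h)\ell^{-1}\int\chi(x)\chi(x+h)\,dx$. Hence $d_n(h)$ converges in mean to a nonrandom limit, and this limit tends to $d(h)$ as $\ell\to\infty$. For any $0<u_1<u_2$,
$$
\sup_{u_1\le u\le u_2}\mathcal E_n(u)\le C(u_1,u_2)\int_0^\infty\frac{|d_n(h)-d(h)|}{(1+h)^2}\,dh .
$$
By dominated convergence, for all large $\ell$ the inequality in (\ref{goal}) holds on $[u_1,u_2]$ with probability tending to one. On $(0,u_1]$ it is trivial if $u_1$ is small. It remains to prove it on $[u_2,\infty)$ for some $u_2$ independent of $\ell$.

\emph{High frequencies.} In case (ii) take an integer $s>r$. Then $\bar F_n(u)\le u^{-2s}\sup|f_n^{(s)}|^2\le Cu^{-2s}$, with $C$ independent of $\ell$, and this suffices.

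In case (i) put $J=\lim u^2v(u)$ and $J_1=\pi J/2$. Then $d(h)\le J_1h$, and $d(h)/h\to J_1$ as $h\to0$. Given $\gamma_1\in(0,1)$, fix $h_0$ with $d(h_0)>(1-\gamma_1)J_1h_0$. We have $d(h)=2m\PP(X(h)\ne X(0))$. Counting sign changes on finer and finer grids and using Fatou's lemma, we see that the mean number of jumps of $X$ in $(0,\ell)$ is at most $\ell J_1/(2m)$. If $f_n$ has $N_n$ jumps in a period, then $d_n(h)\le2mhN_n/(n\ell)$. At most $n$ of these jumps lie at the points $i\ell$. By the law of large numbers, for large $\ell$, with probability tending to one
$$
d_n(h)\le(1+\gamma_1)J_1h\quad\text{for all }h>0,\qquad d_n(h_0)\ge(1-\gamma_1)J_1h_0 .
$$
Since $f_n$ is two-valued, $d_n$ is subadditive. Thus $d_n(h_0)\le(h_0/h)d_n(h)+2J_1h$, which gives
$$
1-\gamma_1-2h/h_0\le\frac{d_n(h)}{J_1h}\le1+\gamma_1,\qquad h>0 .
$$
The same bounds hold for $d$. Therefore
$$\mathcal E_n(u)\le C\gamma_1u^{-1}+Ch_0^{-1}u^{-2},$$
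where $C$ depends only on $J$ and $q$. Also $V(u)\ge\bar v(u)\ge J/(2u)$ for large $u$. Choosing first $\gamma_1$ and then $u_2$, we obtain $\mathcal E_n\le\gamma V$ on $[u_2,\infty)$. With (\ref{err}), this proves (\ref{goal}). \qed

\smallskip
\noindent{\sl Proof of Lemma \ref{lgain}.} Write $f=f_\theta$, $F=F_\theta$ and $\Gamma=\Gamma(F)$. Both terms on the right of (\ref{parts}) are nonnegative, so each of them is at most $\Gamma$. The first one is $e_\theta$. Below, norms of periodic functions are taken with respect to the normalized measure on a period. Put $f^*=\|f\|_1\sign f$, with $\sign0=1$. By (\ref{flat}), $\|f-f^*\|_2^2\le\Gamma/t_p$.

For $a>0$ put $H_a(u)=2a^2u(1+a^2u^2)^{-2}$ and
$$
D_f(a)=\frac12\int_0^\infty\|f(\cdot+ah)-f\|_2^2\,e^{-h}\,dh=\int\frac{a^2u^2}{1+a^2u^2}\,F(du)=\int_0^\infty H_a(u)\bar F(u)\,du .
$$
The functional $f\mapsto D_f(a)^{1/2}$ is a seminorm not exceeding $\|f\|_2$. Since $f^*$ is two-valued, $\|f^*(\cdot+h)-f^*\|_2^2$ is subadditive in $h$. So $D_{f^*}(nb)\le nD_{f^*}(b)$ for positive integers $n$. By the triangle inequality,
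\begin{equation}\label{sub}
\Big(\frac{D_f(a)}a\Big)^{1/2}\le\Big(\frac{D_f(b)}b\Big)^{1/2}+2\Big(\frac\Gamma{t_pb}\Big)^{1/2},\qquad a=nb .
\end{equation}

We may assume that $\Gamma\le1$. Then $u\bar F(u)\le u\min(m+1,V(u))$. As $r>1/2$, the right-hand side is bounded and tends to zero at infinity. By dominated convergence,
$$
\frac{D_f(b)}b=\int_0^\infty\frac2{(1+y^2)^2}\,\frac yb\,\bar F\Big(\frac yb\Big)\,dy\to0\qquad\text{as }b\to0,
$$
uniformly in $\theta$ and $\epsilon$. On the other hand, by (\ref{parts}), $D_f(1)\ge\int_1^2H_1V-C\Gamma$. Taking $a=1$ and a large fixed $n$ in (\ref{sub}), we get $\Gamma\ge c(r,p)>0$.

Now let $\delta\le1/4$. Then $\int_0^\infty H_aV=c_ra^{2r}$, where $c_r\to\pi/2$ as $\delta\to0$. Hence $D_f(b)/b\le c_rb^{2\delta}$. For $a<1$ we have
$$
\int_0^1H_aV\le4a^2,\qquad\int_{a^{-2}}^\infty H_aV\le a^4,
$$
and $H_a(u)\le2a^{-2}u^{-3}\le a^{-2-4\delta}|v_r'(u)|$ for $1<u\le a^{-2}$. By (\ref{parts}),
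\begin{equation}\label{low}
\frac{D_f(a)}a\ge\frac1a\int_1^{a^{-2}}H_a\bar F\ge c_ra^{2\delta}-5a-a^{-3-4\delta}\Gamma .
\end{equation}
Suppose that $\Gamma<\lambda^4/4000$. Take $a=\lambda/10$, $n=\lceil\delta^{-1/2}\rceil$ and $b=a/n$. For small $\delta$ we have $a^{-4\delta}\le2$, so (\ref{low}) gives $D_f(a)/a\ge c_ra^{2\delta}-\lambda$. Further, $\Gamma/b=O(\lambda^3\delta^{-1/2})=o(\lambda^2)$ as $\delta\to0$. Squaring (\ref{sub}), we obtain
$$
c_r(a^{2\delta}-b^{2\delta})\le(1+o(1))\lambda,
$$
where the $o(1)$ is bounded in terms of $\delta$ and $p$ only. But the left-hand side equals $c_ra^{2\delta}(1-n^{-2\delta})=(\pi/2+o(1))\lambda$. This is a contradiction for small $\delta$. \qed

\smallskip
\noindent{\sl Proof of Lemma \ref{lnear}.} Put
$$
T=\delta^{-4},\qquad J=TV(T)=\frac{e^{-8\lambda}}{1+2\delta},\qquad u_0=\frac{10^{-5}}\lambda,\qquad\Delta=V(u_0)-\frac J{u_0}.
$$
For small $\delta$ we have $2\le u_0\le T$ and $0<1-J\le9\lambda$. Also
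\begin{equation}\label{Jb}
J\le u^2v_r(u)\le1\quad\text{on }[J^{1/2},T],\qquad J\le uV(u)\le1\quad\text{on }[1,T].
\end{equation}
In particular, $0\le\Delta\le9\lambda/u_0$. Define
$$
S(u)=\begin{cases}v_r(u),&0\le u\le u_0/2,\\ v_r(u)+2\Delta/u_0,&u_0/2<u\le u_0,\\ Ju^{-2},&u>u_0 .\end{cases}
$$
By the choice of $\Delta$, $\int S=m$ and $\bar S\le\bar v_r$ on $(0,u_0]$. Together with (\ref{Jb}), this gives $\bar S\le V$ on $(0,T]$. For small $\delta$ we also have $S\le2v_{1/2}$.

The function $z(u)=S(u)-\min(1,Ju^{-2})$ vanishes outside $[J^{1/2},u_0]$. By (\ref{Jb}), it is nonnegative and
$$
\int u^2z(u)\,du\le(1-J)u_0+u_0^2\Delta\le18\lambda u_0\le10^{-3}J^{3/2}.
$$
So Lemma \ref{lbin} applies to $S(J^{1/2}u)=\min(1,u^{-2})+z(J^{1/2}u)$. After rescaling we get a binary process $X_0$ with spectral density $S$ and $X_0^2=m$.

Let $X$ be the convolution of $X_0$ with the Fej\'er probability density whose Fourier transform is $(1-|u|/T)_+$. Its spectral density is $v(u)=S(u)(1-u/T)_+^2$, so $\bar v\le V$ everywhere. By (\ref{Jb}), $v\le v_r$ outside $(u_0/2,u_0]$. Therefore
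$$
\|v\|^2-\|v_r\|^2\le\int_{u_0/2}^{u_0}(S^2-v_r^2)\le C\Delta u_0^{-2}\le C\lambda^4 .
$$
Finally,
$$
m^{1/2}\,\E|X(0)|\ge\E X(0)X_0(0)=\int_0^\infty S(u)(1-u/T)_+\,du\ge m-C\,\frac{\ln T}T\ge m-C\lambda^4 .
$$
This completes the proof. \qed

\end{document}
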